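# On the Number of Orders Needed in the Shuffled Cyclic Monte Carlo Method

Claude

*Autonomous unpublished manuscript*

Mezei's shuffled cyclic method uses all $N!$ orders of the particles and is ergodic whenever random selection is. We determine the shortest list of orders, fixed before the system is given, that keeps this guarantee. For finite systems with symmetric single-particle proposals, which may depend on the other particles, it has exactly $(N-2)2^{N-2}+1$ members. For spin flips with arbitrary finite energies the number is $\lceil\frac12\binom{N}{\lfloor N/2\rfloor}\rceil$. If every spin enters the energy and each interaction involves at most $p$ spins, the number is $\lceil N/2\rceil$ for $p=2$ and is asymptotic to $N^{p-1}/p!$ for fixed $p\ge3$.

## 1. INTRODUCTION

A Metropolis calculation that perturbs its particles in one fixed order may never reach some configurations that random selection would reach. Friedberg and Cameron [1] found such a failure at finite temperature. Mezei [2, Theorem 1] proved that it cannot occur if a new random order is drawn for each cycle. His proof chooses freely among all orders, and it is natural to ask how many of them can be dispensed with. We answer this with lower bounds and matching constructions.

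Other results give conditions under which one order suffices. Mezei [2, Theorems 2 and 3] assumes that arbitrarily small displacements are allowed, or that every move can be replaced by two moves. Brügge, Fischer and Igel [3] show that one order suffices for spin flips with finite energies if no flip leaves the energy unchanged, and treat the remaining cases by altering the acceptance rule. Fixed and random scans have also been compared quantitatively for the Gibbs sampler [4] and, under a further assumption on the updates, for other component-wise chains [5]. Here the Metropolis rule is kept and equal energies are allowed. We know of no earlier determination of the number of orders that is then required.

Section 2 fixes the definitions. Section 3 characterizes the lists that work on all finite systems and finds the shortest one. Section 4 treats spin systems, and Section 5 discusses the scope of the results.

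As in [2], a perturbation is a trial step, whether or not it is accepted. We always assume $N\ge2$.

## 2. THE DESCRIPTION OF THE METHODS

A *finite system* has a finite set $\Omega$ of allowed configurations $x=(x_1,\dots,x_N)$, a finite energy $U$ on $\Omega$, and a positive finite temperature. Each particle $i$ has a symmetric proposal rule that changes only $x_i$. The rule may depend on the other particles, as when a spin is reflected in its local field. Proposals outside $\Omega$ are rejected, and the others are accepted with the Metropolis probability. Every perturbation thus satisfies detailed balance for the Boltzmann distribution $\pi$, which is positive on $\Omega$.

Let $\Sigma$ be a nonempty list of orders of the particles. In each cycle, the *list method* draws an order from $\Sigma$, uniformly and independently, and perturbs the particles in that order. A list with one member gives the cyclic method, and the complete list gives the shuffled cyclic method.

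A method is *ergodic* if a run started at the beginning of a cycle, from any configuration, can visit any other configuration after some number of perturbations. This is the notion used in Theorem 1 of [2].

The *classes* of the list method are the communicating classes of the chain observed at the ends of cycles. Since $\pi$ is stationary and positive, every class is closed. Hence a possible transition from $x$ to $y$ in one cycle puts $x$ and $y$ in the same class. We call the method *strongly ergodic* if there is only one class. This implies ergodicity, and also the convergence of averages to their Boltzmann values.

## 3. THE ERGODICITY ON GENERAL FINITE SYSTEMS

Call $\Sigma$ *universal* if the list method is ergodic on every finite system of $N$ particles on which the random method is ergodic. Mezei's theorem says that the complete list is universal.

Let $W$ be the group with generators $s_1,\dots,s_N$ and only the relations $s_i^2=1$. Each element is represented by a unique *reduced* word, one in which no two neighboring letters are equal. An order $\sigma$ gives the word $s_{\sigma(1)}\cdots s_{\sigma(N)}$. Let $H$ be the subgroup generated by the words of the orders in $\Sigma$. We use the correspondence between subgroups and labelled graphs, for which see Stallings [6].

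**THEOREM 1.** *The list $\Sigma$ is universal if and only if $H$ has finite index in $W$.*

*Proof.* Suppose that the index is finite, and take a system on which the random method is ergodic. For $Q\subset\Omega$, let $Q\cdot i$ be the set of possible results, rejections included, of perturbing particle $i$ in a configuration of $Q$. Stationarity gives

$$\pi(Q\cdot i)\ge\pi(Q). \tag{1}$$

If equality holds, no configuration outside $Q$ can lead into $Q\cdot i$ by this perturbation. Detailed balance then gives $(Q\cdot i)\cdot i=Q$.

Let $S$ be a class, and follow the sets $S,\ S\cdot\sigma(1),\dots$ through a cycle with $\sigma\in\Sigma$. The last set is contained in $S$. Therefore equality holds in (1) at every step, and the last set equals $S$.

Form a graph whose vertices are all the sets met in this way, and whose edges are the steps, labelled by the perturbed particle. Loops are allowed. An edge labelled $i$ always leads from $Q$ to $Q\cdot i$, in whichever direction it is traversed, so each vertex has at most one such edge. The collection of words that spell closed paths at $S$ is thus closed under concatenation, reversal, and deletion of a pair $s_is_i$. It therefore contains the reduced word of every element of $H$.

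We claim that each vertex $Q$ has an edge with each label $i$. Take a reduced word $u$ leading from $S$ to $Q$. If $u$ ends in $s_i$, the claim is immediate. Otherwise $us_i$ is reduced. By appending at most one letter, extend it to a reduced word $v$ whose first and last letters differ. Since the index is finite, some positive power of $v$ lies in $H$. This power is reduced and begins with $us_i$, which proves the claim.

The union of the vertex sets is consequently closed under all perturbations, so it is $\Omega$. Each of its members can be reached from every member of $S$. Since $S$ was any class, the list method is ergodic.

Suppose now that the index is infinite. Let $V_0$ be the finite set of cosets $Hu$, where $u$ is an initial part, possibly empty, of the word of an order in $\Sigma$. As $V_0$ does not contain all cosets, there is a coset $v^*\notin V_0$ of the form $vs_j$ with $v\in V_0$.

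On $V=V_0\cup\{v^*\}$, join $v$ to $vs_i$ by an edge labelled $i$ when both lie in $V$. If $vs_i\notin V$, put a loop labelled $i$ at $v$. The graph is connected and has exactly one edge of each label at each vertex.

We turn this graph into a particle system. The *record* of a walk starting at $H$ is the set of edges traversed an odd number of times. The record determines the end of the walk. Indeed, with loops ignored, its vertices of odd degree are $H$ and the end, and there are none when the end is $H$.

Let $\Omega$ be the set of records, let $U=0$, and let the state of particle $i$ be the part of the record with label $i$. To perturb particle $i$, extend the walk along the edge labelled $i$. This changes only particle $i$ and is its own inverse, so it is a symmetric proposal. It is always accepted, and the random method is ergodic.

Start the list method from the empty record. The walk stays in $V_0$ and returns to $H$ after every cycle. No record ending at $v^*$ is ever reached. ∎

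**THEOREM 2.** *The shortest universal list has exactly*

$$(N-2)2^{N-2}+1 \tag{2}$$

*members. It can be chosen to have the same classes as the shuffled cyclic method on every finite system.*

*Proof.* Let $H_*$ consist of the elements of $W$ in which all $N$ letters occur with the same parity. This subgroup has index $2^{N-1}$ and contains the word of every order.

If $\Sigma$ is universal, then $H\subset H_*$ has finite index $n\ge2^{N-1}$. Consider the graph on its cosets, with an edge labelled $i$ between $Hg$ and $Hgs_i$. There are no loops, because $gs_ig^{-1}\notin H_*$. The graph therefore has $nN/2$ edges.

The closed paths at $H$ without backtracking spell exactly the reduced words of $H$. Thus $H$ is the fundamental group of the graph. It is free, with one generator for each edge outside a spanning tree. A free group cannot be generated by fewer elements than its rank, so

$$|\Sigma|\ge nN/2-(n-1)\ge(N-2)2^{N-2}+1 .$$

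For the construction, write $A{\uparrow}$ and $A{\downarrow}$ for a set arranged in increasing and decreasing order. Take the following orders, where empty parts are allowed unless excluded:

(a) $A{\uparrow},\,N,\,B{\downarrow}$, for every partition of $\{1,\dots,N-1\}$ into $A,B$ with $1\in A$;

(b) $A{\uparrow},\,i,\,N,\,B{\downarrow}$, for every partition of $\{1,\dots,N-1\}$ into $A,\{i\},B$ with $A$ nonempty and $i<\max A$.

A coset of $H_*$ is described by the set $A\subset\{1,\dots,N-1\}$ of letters whose parity differs from that of $s_N$. An edge labelled $i<N$ inserts or removes $i$, and an edge labelled $N$ replaces $A$ by its complement. Joining each nonempty $A$ to $A\setminus\{\max A\}$ gives a spanning tree.

Apart from tree edges, an order of type (a) traverses just one edge, labelled $N$. Every such edge arises from exactly one of these orders. An order of type (b) traverses, apart from tree edges, the edge from $A$ to $A\cup\{i\}$ and one edge labelled $N$. Every remaining non-tree edge arises from exactly one of these orders.

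The list therefore has one member for each non-tree edge, which gives the number (2). Type (a) supplies the free generators belonging to the label $N$, and type (b) then supplies all the others. Hence $H=H_*$, and the list is universal.

Finally, let $S$ be a class of this list on any finite system. By the proof of Theorem 1, the word of every order spells a closed path at $S$. Thus $S$ is also closed for the shuffled cyclic method, and is one of its classes. ∎

A similar count of independent cycles, on the cube of all subsets, is used by Chambers and Turansick [7] for a different problem about orders.

## 4. THE ERGODICITY ON SPIN SYSTEMS

In a *spin system*, $\Omega=\{-1,1\}^N$, all energies are finite, and a perturbation proposes to reverse one spin. Every energy is a polynomial of degree at most one in each variable. Its total degree is the largest number of spins in one interaction.

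Let $\partial_iU$ be the coefficient of $x_i$ in $U$. A spin is *free* if $\partial_iU$ is identically zero. Write $x^A$ for $x$ with the spins in $A$ reversed, and $\mathbf 1$ for the configuration with all spins up. Let $\mathcal P$ be the family of sets that form an initial or final segment of some order in $\Sigma$. It includes the empty set and is closed under complementation.

### 4.1. Arbitrary Energies

**LEMMA 1.** *Let $U_0$ be nonconstant, and suppose that $U_0(\mathbf 1^A)$ is the same for all $A\in\mathcal P$. Obtain $U$ by adding a term $x_i$ for each spin that is free in $U_0$. Then $U$ has no free spin, and the list method is not ergodic for $U$.*

*Proof.* Start from $\mathbf 1$. By induction over the perturbations, the spins occurring in $U_0$ always agree with $\mathbf 1^A$. Here $A$ is the set already perturbed in the current cycle if that cycle is odd-numbered, and its complement otherwise. Indeed, each proposed reversal of such a spin leaves the energy unchanged and is accepted. Thus $U_0$ keeps its initial value throughout the run. ∎

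**THEOREM 3.** *The shortest list that is ergodic on every system of $N$ spins has exactly $\lceil\frac12\binom Nk\rceil$ members, where $k=\lfloor N/2\rfloor$.*

*Proof.* If $A\notin\mathcal P$, apply Lemma 1 to the indicator function of $\mathbf 1^A$. Conversely, two fully accepted cycles in the same order visit $x^A$ for every initial or final segment $A$ of that order. Hence the list works for all spin systems exactly when $\mathcal P$ contains every set. An order supplies at most two sets of size $k$, which gives the lower bound.

The subsets of $\{1,\dots,N\}$ can be partitioned into chains, each containing one set of size $k$ [8]. We can therefore order the elements of each $k$-set so that every smaller set is an initial segment of one of them.

The $k$-sets can also be arranged in pairs of disjoint sets, with at most one set left over. For even $N$, pair complements. For odd $N$, the disjointness graph is vertex-transitive. It is connected, since two $k$-sets differing by one exchange have a common neighbor. Every connected vertex-transitive graph has a matching that misses at most one vertex [9].

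For each pair, take an order that begins with the first set and ends with the second set reversed. A leftover set begins one further order. Then $\mathcal P$ contains all sets of size at most $k$ and their complements. ∎

### 4.2. A Condition for Strong Ergodicity

The constant energy alone forces the lower bound of Theorem 3. To obtain shorter lists for energies of low degree we must therefore place some restriction on free spins, and we exclude them.

Let $A_i^\sigma$ be the set of spins preceding $i$ in $\sigma$. Call $i$ *active* at $x$ if

$$\partial_iU\big(\pm x^{A_i^\sigma}\big)\ne0$$

for some $\sigma\in\Sigma$ and some choice of sign. This does not depend on $x_i$. The next lemma uses a cycle with a single rejection, a device taken from [3, Lemma 1].

**LEMMA 2.** *If $i$ is active at $x$, then $x$ and $x^{\{i\}}$ belong to the same class.*

*Proof.* A fully accepted cycle takes $x$ to $-x$, so we may assume that the sign is positive. Start a cycle in the order $\sigma$ and accept all perturbations before that of $i$. For one of the two starting points $y=x$ and $y=x^{\{i\}}$, reversing $i$ now raises the energy. Reject this perturbation and accept the rest. The cycle ends at $-y^{\{i\}}$, which is in the class of $y^{\{i\}}$. ∎

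Call $i$ and $j$ *neighbors* if $\partial_i\partial_jU$ is not identically zero. Components will refer to the graph so defined.

**LEMMA 3.** *The list method is strongly ergodic if the following conditions hold.*

(a) *If $i$ is inactive at $x$, then it is active at $x^{\{j\}}$ for every neighbor $j$.*

(b) *Each component contains either a spin that is always active, or a spin $c$ with distinct neighbors $a,b$ such that $c$ is never inactive at both $x$ and $x^{\{a,b\}}$.*

(c) *At every configuration, each component contains an active spin.*

*Proof.* For a set $D$ of spins, a *$D$-cube* is obtained by fixing the spins outside $D$. A configuration is *$D$-live* if some spin of $D$ is active there. Call $D$ *good* if, in every $D$-cube, the $D$-live configurations lie in one class and make up more than three quarters of the cube.

Each component contains a good set. A spin that is always active forms one by itself. Otherwise take $D=\{a,b,c\}$ from (b), and fix a $D$-cube. By (a) and (b), $c$ is inactive for at most one of the four values of $(x_a,x_b)$. Call the other values ordinary.

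By Lemma 2, the two configurations with a given ordinary value share a class. Two ordinary values differing only in $x_a$ also share a class, because (a) makes $a$ active for at least one value of $x_c$. The same holds for $x_b$. Thus all configurations with ordinary values share a class.

A $D$-live configuration with the exceptional value has $a$ or $b$ active, so it also belongs to this class. Of the two configurations with that value, at least one has $a$ active. Hence at least seven of the eight configurations are $D$-live, and $D$ is good.

Next let $D$ be good, and let $v\notin D$ be a neighbor of some $i\in D$. A $(D\cup\{v\})$-cube consists of two $D$-cubes, whose members are matched in pairs $x,x^{\{v\}}$. By (a), $v$ is active in at least half of the pairs. Fewer than half of the pairs contain a configuration that is not $D$-live. Some pair therefore has $v$ active and both members $D$-live. By Lemma 2, the $D$-live configurations of the two cubes all share a class.

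If $x$ is $(D\cup\{v\})$-live but not $D$-live, then $v$ is active and $i$ is not. So $x$ is in the class of $x^{\{v\}}$, which is $D$-live by (a). This shows that $D\cup\{v\}$ is good.

By induction every component is good. By (c), the spins of any one component can be changed arbitrarily without leaving a class. There is therefore only one class. ∎

### 4.3. Pair Interactions

Let $G$ be a graph on the spins, and consider the energies

$$U=-\sum_{\{i,j\}\in G}J_{ij}x_ix_j-\sum_ih_ix_i , \tag{3}$$

with arbitrary real fields and couplings. Here $J_{ij}=J_{ji}$, and $J_{ij}=0$ off $G$. Put $\varepsilon^\sigma_{ij}=1$ if $j$ follows $i$ in $\sigma$, and $\varepsilon^\sigma_{ij}=-1$ if it precedes $i$.

**THEOREM 4.** *If the equations*

$$\sum_{j\ne i}\varepsilon^\sigma_{ij}J_{ij}=0\qquad(1\le i\le N,\ \sigma\in\Sigma) \tag{4}$$

*have no nonzero solution on $G$, the list method is strongly ergodic for every energy (3) without free spins. Otherwise it fails to be ergodic for some such energy.*

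*Proof.* A nonzero solution, with $h=0$, gives a nonconstant energy that is unchanged along fully accepted cycles from $\pm\mathbf 1$. Lemma 1 then proves the second statement.

For the first, observe that $i$ is inactive at $x$ exactly when

$$h_i=0\quad\text{and}\quad\sum_{j\ne i}\varepsilon^\sigma_{ij}J_{ij}x_j=0\ \text{ for all }\sigma\in\Sigma. \tag{5}$$

Condition (a) of Lemma 3 follows at once. Since no spin is free, a spin with at most one neighbor is always active. If all spins of a component with at least two spins were inactive, the couplings $J_{ij}x_ix_j$ on that component would solve (4). This proves (c).

Condition (b) holds for a component that is a tree. Any other component contains a circuit. Suppose that $\varepsilon^\sigma_{ca}\varepsilon^\sigma_{cb}$ is independent of $\sigma$ for all consecutive spins $a,c,b$ on the circuit. Then the signs that different orders give to its edges agree up to an overall factor. Fix $\sigma_0\in\Sigma$ and a direction around the circuit. Giving each step from $i$ to $j$ the coupling $\varepsilon^{\sigma_0}_{ij}$, and all other edges the coupling zero, solves (4). This is excluded.

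So the product takes both signs for some $a,c,b$. If $c$ were inactive at both $x$ and $x^{\{a,b\}}$, subtraction in (5) would give

$$\varepsilon^\sigma_{ca}J_{ca}x_a+\varepsilon^\sigma_{cb}J_{cb}x_b=0\qquad(\sigma\in\Sigma).$$

The two signs force $J_{ca}=J_{cb}=0$, a contradiction. ∎

**THEOREM 5.** *For the energies (3) without free spins, the shortest list that is always ergodic has exactly*

(a) *$\lceil N/2\rceil$ members if $G$ is complete;*

(b) *$d+1$ members if $G$ is the periodic $d$-dimensional cubic lattice of side $L\ge\max(3,2d)$.*

*Lists of these lengths also give strong ergodicity.*

*Proof.* The $N$ equations (4) belonging to one order sum to zero. Hence $G$ can have at most $(N-1)|\Sigma|$ edges if there is no nonzero solution. The two graphs have $N(N-1)/2$ and $dN$ edges, which gives both lower bounds.

(a) Number the spins modulo $N$ and take Walecki's zigzag orders [10],

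$$r,\ r+1,\ r-1,\ r+2,\ r-2,\ \dots\qquad(0\le r<\lceil N/2\rceil).$$

A nonempty proper arc $\{u,u+1,\dots,v\}$ determines $u+v$ modulo $2N$, and passing to its complement adds $N$. The arcs with sum $2r$ or $2r+1$ are initial segments of the $r$th order. Thus every arc belongs to $\mathcal P$.

Let $J$ solve (4), and let $K(A)$ be the sum of the couplings between $A$ and its complement. Summing (4) over an initial segment shows that $K$ vanishes on $\mathcal P$. For $i<j$ and $A=\{i+1,\dots,j-1\}$, we obtain

$$2J_{ij}=K(A\cup\{i\})+K(A\cup\{j\})-K(A)-K(A\cup\{i,j\})=0 .$$

This is the linear independence of circular splits [11].

(b) Give each site coordinates $r_1,\dots,r_d\in\{0,\dots,L-1\}$. The first order sorts the sites by $r_1+\dots+r_d$. For $2\le a\le d$, the $a$th order uses the same sum with the sign of $r_a$ reversed. Adjacent sites never tie, and other ties are broken arbitrarily.

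By subtraction, the equations (4) for these orders say that the two terms in each lattice direction cancel separately at each site. Their solutions are therefore parametrized by one freely chosen coupling on each lattice line.

On each line in direction $a$, select the edge along which the coordinate sum passes from $2a$ to $2a+1$ modulo $L$. Since $L\ge2d$, the selected edges share no sites. Choose a last order in which the two ends of each selected edge $e$ are consecutive. Interchanging them changes only the sign $\varepsilon_e$ of that edge.

Write (4) for this order at one fixed end of each selected edge. In terms of the free couplings, these equations have a matrix $\operatorname{diag}(\varepsilon_e)+B$, where $B$ does not depend on the interchanges. The determinant is multilinear in the signs, and their full product has coefficient one. It is therefore nonzero for some choice of signs, and then $J=0$. ∎

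### 4.4. Interactions of Higher Order

**THEOREM 6.** *Fix $p\ge3$. Let $m_p(N)$ be the length of the shortest list that is ergodic for every energy of degree at most $p$ without free spins. Then, for $N\ge p$,*

$$\frac1{N-1}\binom Np\ \le\ m_p(N)\ \le\ \frac{N^{p-1}}{p!}+O(N^{p-3/2}), \tag{6}$$

*where the implied constant depends only on $p$. The upper bound also holds for strong ergodicity.*

*Proof.* Consider the polynomials whose terms have degrees $p,p-2,\dots$. They form a space of dimension at least $\binom Np+1$ and satisfy $U_0(-x)=(-1)^pU_0(x)$. By this symmetry, requiring $U_0(\mathbf 1^A)=0$ for all $A\in\mathcal P$ imposes at most $(N-1)|\Sigma|+1$ linear conditions. If $(N-1)|\Sigma|<\binom Np$, a nonzero solution exists. It is nonconstant, and Lemma 1 gives the lower bound.

For the upper bound we use the identity

$$\sum_{R\subset T}(-1)^{|R|}F(y^R)=2^{|T|}F_T\prod_{i\in T}y_i , \tag{7}$$

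valid when $F$ has degree at most $|T|$, where $F_T$ is the coefficient of $\prod_{i\in T}y_i$ in $F$. Applied to a term of highest degree, it has two consequences.

First, a polynomial of degree at most $r$ is zero if it vanishes on a *ball of radius $r$*, that is, at all configurations within $r$ reversals of a given one.

Second, call $T$ *covered* if there is a set $C$ disjoint from $T$ such that $C\cup R\in\mathcal P$ for every $R\subset T$. If all nonempty sets of size at most $p$ are covered, then a polynomial of degree at most $p$ that is constant on $\{x^A:A\in\mathcal P\}$, for some $x$, is constant everywhere.

We build the list in three parts and verify the conditions of Lemma 3.

*The first part.* Choose $O(\log N)$ *base orders* so that, for all distinct $a,b,c$, the spin $c$ lies between $a$ and $b$ in one of them and does not in another. Such orders exist, as in [12], because $t$ random orders fail with probability at most $2N^3(2/3)^t$.

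For each base order and each set $R$ of at most $p-2$ spins, include the $2^{|R|}$ orders obtained by moving a subset of $R$ to the front and the rest of $R$ to the back. Relative positions are otherwise kept. This gives $O(N^{p-2}\log N)$ orders. For any $x$ and $i$, the configurations $x^{A_i^\sigma}$ arising from one base order include a ball of radius $p-2$ in the spins other than $i$.

If $i$ is inactive at both $x$ and $x^{\{j\}}$, then $\partial_i\partial_jU$ vanishes on this ball. Its degree is at most $p-2$, so it is zero. This proves (a).

For (b), take any spin $c$ and put $F=\partial_cU\ne0$. If $F$ has at most one nonconstant term, it cannot vanish on a ball of radius one, so $c$ is always active. Otherwise $c$ has neighbors $a,b$ such that some term of $F$ contains exactly one of them. Write

$$F(y)-F(y^{\{a,b\}})=y_aP(y)+y_bQ(y). \tag{8}$$

Here $P$ and $Q$ do not involve $a,b,c$, have degree at most $p-2$, and are not both zero.

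Suppose that $c$ is inactive at both $x$ and $x^{\{a,b\}}$. Then (8) vanishes at every $y=x^{A_c^\sigma}$. Two of the base orders give opposite values of $y_ay_b$, and moving a set $R$ that avoids $a,b,c$ does not change these values. Hence $P+Q$ and $P-Q$ each vanish on a ball of radius $p-2$. Both are then zero, a contradiction. This proves (b).

The first part also covers every set $R\cup\{i\}$ with $|R|\le p-2$ and $i\notin R$. For $C$, take the spins outside $R$ that precede $i$ in a base order.

*The second part.* Put $s=\lceil\sqrt N\rceil$. Divide the spins into consecutive *bands* of size $ps$, the last possibly shorter. For each set $R$ of $p-1$ spins with two members in one band, include the $2^{p-1}$ orders obtained from one base order as above. These $O(sN^{p-2})$ orders cover every $p$-set with two members in one band.

*The third part.* Divide each band into $p$ *groups* of at most $s$ spins, labelled by the residues modulo $p$. Groups in the last band may be empty. Let $\ell(v)$ be the label of the group of $v$.

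Choose $p-1$ bands and a coset of $\{(t,\dots,t)\}$ in $\mathbb Z_p^{p-1}$. Each of the $p$ members $\lambda$ of the coset selects the group labelled $\lambda_j$ from the $j$th chosen band, for $1\le j\le p-1$. Every group of these bands is selected exactly once.

For a spin $v$ outside the chosen bands, let $\rho(v)$ be the number of chosen bands preceding its own. *Attach* $v$ to the member $\lambda$ for which

$$\lambda_1+\dots+\lambda_{p-1}+\ell(v)\equiv\rho(v)\pmod p. \tag{9}$$

There is exactly one such member, since adding $(t,\dots,t)$ changes the left side by $-t$. The spins are thus partitioned into $p$ blocks, each consisting of the groups selected by one $\lambda$ and the spins attached to it. Fix a succession of these blocks.

For each $(k_1,\dots,k_{p-1})\in\{0,\dots,s\}^{p-1}$, include an order that passes through the blocks in this succession and arranges each block as follows:

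1. The $k_j$th spin of its $j$th group, for each $j$. This is omitted if $k_j$ is zero or exceeds the size of the group.
2. Its attached spins, in increasing order.
3. The remaining spins of its groups.

Do this for every choice of bands and coset. The number of orders is at most

$$\binom{\lceil N/(ps)\rceil}{p-1}p^{p-2}(s+1)^{p-1}\le\frac{(N+ps)^{p-1}}{p!}\Big(1+\frac1s\Big)^{p-1}.$$

The three parts together therefore satisfy the upper bound in (6).

Let $T$ have $p$ members in distinct bands, and number them $0,\dots,p-1$ in increasing order. Let $v$ be the member whose number is congruent to the sum of all their labels. The other members determine $p-1$ bands and a vector $\lambda$, and by (9) $v$ is attached to $\lambda$.

Let $C$ consist of the blocks before that of $\lambda$, together with the spins attached to $\lambda$ that precede $v$. Take each $k_j$ to be either zero or the position of the member of $T$ in the $j$th group. This exhibits $C\cup R$ and $C\cup R\cup\{v\}$ as initial segments, for every $R\subset T\setminus\{v\}$. So $T$ is covered, and all nonempty sets of size at most $p$ have now been covered.

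It remains to prove (c). Suppose that all spins of a component are inactive at $x$, and let $U_1$ be the sum of the terms of $U$ that involve them. These terms involve no other spins. Thus $U_1(x^A)$ does not change as $A$ runs through the initial segments, or the final segments, of any order in the list. It is constant on $\mathcal P$, and so $U_1$ is constant. The spins of the component would then be free, contrary to the assumption. ∎

### 4.5. Numerical Comparison

Table I evaluates the three exact formulas for lists that must work without a prescribed interaction graph. The last row uses the particle number of the example in [2].

TABLE I
Length of the Shortest List

| $N$ | All orders | Finite systems | Spin systems | Pair interactions, no free spin |
|---|---|---|---|---|
| 3 | 6 | 3 | 2 | 2 |
| 4 | 24 | 9 | 3 | 2 |
| 6 | 720 | 65 | 10 | 3 |
| 10 | 3628800 | 2049 | 126 | 5 |
| 45 | $1.2\times10^{56}$ | $3.8\times10^{14}$ | $2.1\times10^{12}$ | 23 |

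*Note.* The large entries of the last row are rounded.

## 5. DISCUSSION

On finite systems, Mezei's guarantee survives the removal of all but a vanishing fraction of the orders, and Theorem 2 gives the exact point at which it is lost. The examples behind that lower bound use proposals that depend on the other particles. Theorem 3 shows that exponentially many orders are needed even for ordinary spin flips. All the counterexamples remain trapped under every succession of orders from the list, so a more elaborate rule for choosing among those orders does not help.

For spin systems without free spins, interactions of fixed order $p$ require only polynomially many orders. For pair interactions on the periodic square and cubic lattices of Theorem 5, the numbers are three and four. These are requirements for one list to serve all couplings and fields, and a particular energy may need fewer. For other interaction graphs, Theorem 4 reduces the question to the linear equations (4). These are also the equations for a self-stress of a bar framework in the $\ell_1$ norm, with one coordinate for each order, a setting studied by Kitson and Power [13].

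The results concern which configurations can be reached. They make no claim about the rate of convergence, the variance of averages, or the cage-effect under a shortened list.

## REFERENCES

1. R. FRIEDBERG AND J. E. CAMERON, *J. Chem. Phys.* **52** (1970), 6049.
2. M. MEZEI, "On the selection of the particle to be perturbed in the Monte Carlo method," *J. Comput. Phys.* **39** (1981), 128.
3. K. BRÜGGE, A. FISCHER AND C. IGEL, "On the convergence of the Metropolis algorithm with fixed-order updates for multivariate binary probability distributions," arXiv:2006.14999.
4. J. GAITONDE AND E. MOSSEL, "Comparison theorems for the mixing times of systematic and random scan dynamics," arXiv:2410.11136.
5. Y. KWON, G. JONES AND Q. QIN, "Solidarity of spectral gaps for component-wise Markov chains," arXiv:2604.23229.
6. J. R. STALLINGS, "Topology of finite graphs," *Invent. Math.* **71** (1983), 551.
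7. C. P. CHAMBERS AND C. TURANSICK, "The limits of identification in discrete choice," *Games Econ. Behav.* (2025).
8. N. G. DE BRUIJN, C. VAN EBBENHORST TENGBERGEN AND D. KRUYSWIJK, *Nieuw Arch. Wiskunde* (2) **23** (1951), 191.
9. C. GODSIL AND G. ROYLE, "Algebraic Graph Theory," Sect. 3.5, Springer, New York, 2001.
10. B. ALSPACH, "The wonderful Walecki construction," *Bull. Inst. Combin. Appl.* **52** (2008), 7.
11. H.-J. BANDELT AND A. W. M. DRESS, *Adv. Math.* **92** (1992), 47.
12. J. SPENCER, "Minimal scrambling sets of simple orders," *Acta Math. Acad. Sci. Hungar.* **22** (1971), 349.
13. D. KITSON AND S. C. POWER, "Infinitesimal rigidity for non-Euclidean bar-joint frameworks," arXiv:1304.3385.
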